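# Rescue or Collapse after Invasion by Cooperators in a Collective-Risk Game with Quorum-Activated Protection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Protection that requires a quorum can sustain a mixture of defectors and protective cooperators. This mixture is sometimes open to invasion by ordinary cooperators, who reduce the collective risk but do not pay for protection. Where such an invasion leads has not been determined. Here we answer this question for the replicator dynamics of the $N$-player game of Li et al., assuming that full cooperation and full defection are both linearly stable. There are three main findings. First, every orbit converges, and there are at most two interior equilibria, neither of them stable. Second, a single critical operating cost decides the outcome of an invasion. Below it, the population reaches full cooperation. Above it, both kinds of cooperator go extinct. Each outcome occurs on an open set of parameters for every group size $N\ge3$ and every quorum from $2$ to $N-1$. Third, the critical cost lies between two explicit bounds. These agree asymptotically in large groups when the quorum is a fixed fraction of the group and the risk per defector is of order $1/N$, with the ratio of net contribution cost to the loss caused by one defector held fixed.

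## 1. Introduction

A shared risk of loss can make it worthwhile to contribute to a public good [1,2]. When the loss is averted only if enough individuals act, selection depends on the chance that one contribution is pivotal. Two-strategy games of this kind are well understood. They typically combine a barrier against rare contributors with a stable mixture of contributors and free riders [3,4], and many can be analyzed through the signs of their Bernstein coefficients [5]. Recent extensions let risk and cost coevolve with behavior [6], or add players who pay to observe an uncertain risk [7].

Li et al. [8] separated the prevention of risk from protection against it. In their game, defectors create risk, ordinary cooperators create none, and protective cooperators also pay for a safeguard that works once a quorum is reached. They derived local stability conditions and located bifurcations numerically for $N=5$, leaving global convergence and an exhaustive count of equilibria unproved. For quorums three and four, they found that a mixture of defectors and protective cooperators can exist while ordinary cooperators are able to invade it.

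What happens after this invasion? The newcomers displace defectors and move the population toward the tipping point beyond which cooperation sustains itself. They also make protection less valuable, so protection may disappear before that point is reached. The second effect is a form of second-order free riding [9]. An invader that moves a resident system to another attractor and then dies out is known in ecology as "the resident strikes back" [10,11]. Invasion fitness alone does not say which effect prevails.

We determine the outcome by following the unstable manifold of the invaded state across the simplex. When both homogeneous states of ordinary cooperation and defection are linearly stable, the outcome is ordered by the operating cost of protection, and we bound the transition explicitly. Two of our tools are standard: the potential of a game with shared benefits [12,13], and Bernstein coefficients on an edge [5]. The new work is the control of the flow in the interior.

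## 2. Model and methods

### 2.1. Population and strategies

We use the model of [8]. An infinite, well-mixed population contains ordinary cooperators ($C$), defectors ($D$) and protective cooperators ($S$) at frequencies $x,y,z$. Groups of size $N\ge3$ form at random. Each $C$ or $S$ player pays $c>0$ into a pool, which is multiplied by $r\in(1,N)$ and shared equally. The net return on a contribution is $a=rc/N-c<0$. Each $S$ player also pays an operating cost $k>0$.

A group with $d$ defectors fails with probability $1-\rho^d$, where $\rho=e^{-\gamma}\in(0,1)$. Failure costs every member $L>0$. If the group has at least $M\in\{2,\dots,N-1\}$ protective cooperators, the failure probability is multiplied by $1-\omega$, where $0<\omega\le1$.

### 2.2. Selection gradients

Put $n=N-1$, $h=M-1$ and $s=N-M$, so that $h,s\ge1$ and $h+s=n$. Let $b_m(z)=\binom nm z^m(1-z)^{n-m}$. The probability of being pivotal is $b=b_h$, which has its maximum $b_*$ at $z_0=h/n$. Let $e_m=1$ for $m\le h$ and $e_m=1-\omega$ for $m>h$.

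For $z<1$, the mean no-failure factor of a non-protective player is
$$\sigma=\frac{x+\rho y}{1-z}\in[\rho,1].$$
The $D$–$S$ edge is $\sigma=\rho$, and the $C$–$S$ edge is $\sigma=1$. We use the coordinates $(\sigma,z)$ unless stated otherwise. Define
$$H(\sigma,z)=\sum_{m=0}^n e_mb_m(z)\sigma^{n-m},\qquad \alpha=\frac{-a}{L(1-\rho)} .$$
Conditioning on the number of protective co-players gives the payoff differences $A=P_C-P_D$ and $B=P_S-P_D$ of [8]:
$$A=L(1-\rho)(H-\alpha),\qquad B=A-k+L\omega\Psi,\qquad \Psi=b(z)(1-\sigma^s).\tag{1}$$
With $q=z+\sigma(1-z)$, we have
$$H_\sigma>0,\qquad H(\sigma,0)=\sigma^n,\qquad (1-\omega)q^n\le H\le q^n.\tag{2}$$

### 2.3. Replicator dynamics

The replicator equations become
$$\dot\sigma=L(\sigma-\rho)(1-\sigma)(H-\alpha),\qquad \dot z=z(1-z)Q,\tag{3}$$
where
$$Q=L(1-\sigma)(H-\alpha)-k+L\omega\Psi .$$
Throughout the paper we assume
$$\rho^n<\alpha<1.\tag{4}$$
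This says that full cooperation $\mathbf C$ and full defection $\mathbf D$ are both hyperbolic sinks. The $C$–$D$ edge then contains one other equilibrium, the saddle $E_{CD}$ at $\sigma_c=\alpha^{1/n}$. On the $C$–$S$ edge the flow runs from the vertex $\mathbf S$ to $\mathbf C$.

Let $F(x,y,z)$ be the failure probability of a random group, written as a homogeneous polynomial of degree $N$. Its derivative with respect to a frequency is $N$ times the failure probability faced by a focal player of that strategy. Hence
$$V=a(x+z)-kz-\frac LN F$$
satisfies $dV=A\,dx+B\,dz$ on the simplex. In our coordinates,
$$V_\sigma=L(1-z)(H-\alpha),\qquad V_z=Q.\tag{5}$$
The derivative $\dot V$ is the population variance of the payoffs, so $V$ increases strictly along every nonconstant orbit.

### 2.4. The protective state and its invasion

Write $\beta(z)=B(\rho,z)=Q(\rho,z)$ for the gradient on the $D$–$S$ edge. By Lemma 1(c) in Appendix A, at most one $z_E\in(0,1)$ satisfies $\beta(z_E)=0$ and $\beta'(z_E)<0$. When it exists, we call $E=(\rho,z_E)$ the *protective state*. Its eigenvalues are
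$$\lambda_\perp=A(E),\qquad \lambda_\parallel=z_E(1-z_E)\beta'(z_E)<0.$$
We call $E$ *invadable* if $A(E)>0$. By (1), this is equivalent to
$$L\omega(1-\rho^s)b(z_E)<k.\tag{6}$$

An invadable $E$ is a saddle whose stable manifold lies in the edge. One branch $\Gamma$ of its unstable manifold enters the simplex. We speak of *rescue* if $\Gamma$ converges to $\mathbf C$, and of *collapse* if it converges to $\mathbf D$. Since the basins of sinks are open, in either case every interior orbit starting close enough to $E$ has the same limit.

## 3. Global dynamics and invasion outcomes

### 3.1. Equilibria and convergence

**Theorem 1.** *Assume (4). There are at most two interior equilibria, and every orbit converges to an equilibrium. Only $\mathbf C$, $\mathbf D$ and the protective state can be stable.*

The proof is in Appendix B. The two interior equilibria and three attractors observed in [8] for $N=5$ are therefore the largest possible numbers at any group size.

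### 3.2. A critical operating cost separates rescue from collapse

Define
$$k_-=L\omega\,b(h/N)\,\bigl(1-\alpha^{s/n}\bigr),$$
$$k_+=L\omega\,b_*\bigl(1-\alpha^{s/n}\bigr)+L(1-\rho)\Bigl(2+\sqrt{\tfrac12\,s\,b_*\ln n}\Bigr).$$

**Theorem 2.** *Fix all parameters except $k$, and assume (4). There is a number $k_c\in[k_-,k_+]$ such that, for every $k$ at which the protective state exists and is invadable,*

1. *the invasion ends in rescue if $k<k_c$;*
2. *the invasion ends in collapse if $k>k_c$;*
3. *$\Gamma$ converges to $\mathbf C$, $\mathbf D$ or $E_{CD}$ if $k=k_c$.*

The proof is in Appendix C. For some parameters, all invadable costs lie on one side of $k_c$.

The leading term $L\omega b_*(1-\alpha^{s/n})$ is the largest pivotal benefit available when the non-protective players are at the tipping composition $\sigma_c$. The bounds thus test whether protection remains worth its cost until ordinary cooperation can sustain itself.

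The baseline parameters of [8] are $N=5$, $r=2.3$, $c=1$, $k=0.4$, $L=4$ and $\gamma=1.4$. They give $k_-\approx0.797\,\omega$ for $M=3$ and $k_-\approx0.483\,\omega$ for $M=4$. Every invasion therefore ends in rescue when $\omega\ge0.51$ and $\omega\ge0.829$, respectively. These ranges include values just below the stability thresholds $0.6608$ and $0.8321$ reported there. Weakening protection slightly past those thresholds lets rare ordinary cooperators eliminate defection.

### 3.3. Both outcomes occur at every group size

**Theorem 3.** *Fix any admissible $N,M,\gamma,r,c$. There is a nonempty open set of $(\omega,k,L)$ on which (4) holds, the protective state is invadable, and the invasion ends in rescue. The same is true for collapse.*

The proof is in Appendix D. In the second case, the protected population would persist forever if left alone. An arbitrarily small addition of ordinary cooperators drives all cooperation extinct.

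### 3.4. The critical cost in large groups

**Corollary 4.** *Let $N\to\infty$ with $M/N\to\phi\in(0,1)$ and $N\gamma\to g\in(0,\infty)$. Keep $\omega$ and $\alpha\in(e^{-g},1)$ fixed. Then*
$$k_c\sim\frac{L\omega\,(1-\alpha^{1-\phi})}{\sqrt{2\pi N\phi(1-\phi)}} .$$
*Suppose also that $\alpha<(1-\omega)e^{-g(1-\phi)}$, and let $k=\chi L\omega b_*$ with $\chi>0$ fixed. For all sufficiently large $N$, the following classification holds.*

| Scaled operating cost | Protective state | Outcome |
|---|---|---|
| $\chi<1-\alpha^{1-\phi}$ | invadable | rescue |
| $1-\alpha^{1-\phi}<\chi<1-e^{-g(1-\phi)}$ | invadable | collapse |
| $\chi>1-e^{-g(1-\phi)}$ | absent | — |

The proof is also in Appendix D. For example, take $\phi=0.9$, $g=10$, $\omega=1/2$ and $\alpha=0.18$. The two thresholds are about $0.158$ and $0.632$, so collapse occupies three quarters of the limiting range of costs that support a protective state. If $\phi\to1$ with $g(1-\phi)=1$ and the same $\omega$ and $\alpha$, this share tends to one.

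## 4. Discussion and conclusion

In the bistable regime, an invasion of the protective state always removes protection. The operating cost decides what remains. Cheap protection lasts until ordinary cooperators have passed their tipping point. Expensive protection is abandoned too early, and the returning defectors then remove the incentive for ordinary cooperation. A positive growth rate of rare cooperators is therefore no evidence that cooperation will increase in the long run.

The results concern deterministic, well-mixed populations with the exponential risk function of [8]. For small groups, the bounds on $k_c$ can be far apart, and the collapse region constructed in Theorem 3 may be small. In the limit of Corollary 4, $L/|a|$ is of order $N$ and $k/|a|$ is of order $\sqrt N$, so protection is much more costly than an ordinary contribution. Whether a single critical cost persists for other risk functions or in structured populations remains open.

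## Appendix A. Shape of the selection gradients

### A.1. Differential identities

Put $w=\sigma(1-z)$ and $\tau=z/w$. Write $H=\hat H(w,z)=\sum_m e_m\binom nm z^mw^{n-m}$. Since $e_m-e_{m+1}$ vanishes unless $m=h$,
$$\hat H_w-\hat H_z=\omega n\binom{n-1}{h}z^hw^{s-1}=\frac{\omega s\,b\,\sigma^{s-1}}{1-z}.\tag{A1}$$
Let $\mu=\hat H_z/\hat H_w$. From $H_\sigma=(1-z)\hat H_w$ and $H_z=\hat H_z-\sigma\hat H_w$ we obtain
$$H_z=\hat H_w(\mu-\sigma),\qquad (1-z)H_z=(1-\sigma)H_\sigma-\omega s\,b\,\sigma^{s-1}.\tag{A2}$$

For $w,z>0$, (A1) gives $\mu=1-\omega/f(\tau)$, where
$$f(\tau)=\binom{n-1}{h}^{-1}\sum_{m=0}^{n-1}e_m\binom{n-1}{m}\tau^{m-h}>1 .$$
In particular, $0<\mu<1$. Comparing coefficients, with $(m+1)\binom{n-1}{m+1}=(n-1-m)\binom{n-1}{m}$, shows that
$$\tau(1+\tau)f'=(s-1)\tau(f-\omega)-hf.$$
Hence
$$\tau(1+\tau)\frac{d\mu}{d\tau}=(1-\mu)\bigl[(s-1)\mu\tau-h\bigr].\tag{A3}$$
Finally, equality of the mixed derivatives in (5) gives
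$$\frac{Q_\sigma}{L}=(1-z)H_z-(H-\alpha)=\alpha+\sum_m e_m\frac{m-Nz}{z}\,b_m(z)\,\sigma^{n-m}.\tag{A4}$$

### A.2. Sign properties

**Lemma 1.**

(a) *For $\sigma<1$, we have $H_z(\sigma,0)>0$, and $H_{zz}<0$ at every zero of $H_z$ with $0<z\le z_0$.*

(b) *For $0<z\le z_0$, the function $\sigma^{Nz-n}Q_\sigma$ is strictly decreasing in $\sigma$.*

(c) *The set $J=\{z\in(0,1):\beta'(z)<0\}$ is an interval, possibly empty. It is independent of $k$ and lies in $(h/N,1)$. On each component of its complement, $\beta$ is strictly increasing.*

(d) *At fixed $y>0$, we have $\partial A/\partial z<0$ for $z>0$, and $\partial B/\partial z\le0$ for $z\ge z_0$.*

*Proof.* (a) The first claim follows from (A2) and $b(0)=0$. At a zero of $H_z$ we have $\mu=\sigma$, so $\mu\tau=z/(1-z)\le h/s$. Then $d\mu/d\tau<0$ by (A3). Since $\tau$ has positive derivative in $z$, (A2) gives $H_{zz}<0$.

(b) Multiply (A4) by $\sigma^{Nz-n}$. Each function $(m-Nz)\sigma^{Nz-m}$ is nonincreasing. The term $\alpha\sigma^{Nz-n}$ is strictly decreasing, because $Nz\le(n+1)(n-1)/n<n$.

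(c) We have $\beta=a-k+L\sum_m\kappa_mb_m$, where
$$\kappa_m=(1-\rho)e_m\rho^{n-m}+\omega(1-\rho^s)\mathbb I_{m=h}.$$
With $\zeta=z/(1-z)$,
$$\frac{\beta'(z)}{nLz^h(1-z)^{s-1}}=\sum_{m=0}^{n-1}(\kappa_{m+1}-\kappa_m)\binom{n-1}{m}\zeta^{m-h}.$$
Every coefficient with $m\ne h$ is nonnegative. The right side is therefore convex in $\ln\zeta$, so $J$ is an interval.

Moreover, $\kappa_h-\kappa_{h-1}>\omega(1-\rho^s)$ and $\kappa_{h+1}-\kappa_h\ge-\omega(1-\rho^{s+1})$. The right side thus exceeds
$$\omega\binom{n-1}{h}\Bigl[\frac{h}{s\zeta}(1-\rho^s)-(1-\rho^{s+1})\Bigr].$$
If $z\le h/N$, then $\zeta\le h/(s+1)$. The bracket is then nonnegative, since $(1-\rho^s)/s$ decreases with $s$. The last assertion holds because $\beta$ is a nonconstant polynomial.

(d) Fixing $y$ fixes $w+z$, so the claim about $A$ follows from (A1). Differentiating $\Psi=\binom nh z^h[(1-z)^s-w^s]$ as well gives
$$\frac{\partial B}{\partial z}\Big|_y=L\omega b\Bigl[\frac hz(1-\sigma^s)-\frac{s}{1-z}(1-\rho\sigma^{s-1})\Bigr].$$
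This is nonpositive for $z\ge z_0$, because $h/z\le s/(1-z)$ and $\rho\le\sigma$. ∎

## Appendix B. Proof of Theorem 1

### B.1. The number of interior equilibria

In the quadrant $w,z>0$, the level set $\hat H=\alpha$ is a graph $w(z)$ over an interval, with $w'=-\mu\in(-1,0)$. Since $w+z$ increases along it, the part with $w+z<1$ is a single arc. Every interior equilibrium lies on this arc and satisfies $\Psi=k/(L\omega)$.

We show that every critical point of $\Psi$ along the arc is a strict maximum. There is then at most one critical point, so $\Psi$ takes each value at most twice.

Let primes denote derivatives along the arc with respect to $z$. Put
$$Y=(1-z)^s-w^s,\qquad R=\frac{1-z}{w}>1,\qquad U=R^{s-1}-\mu>0 .$$
Then $Y'=-sw^{s-1}U$. A critical point satisfies $hY+zY'=0$, that is,
$$h(R^s-1)=s\tau U.\tag{B1}$$
At such a point, $\Psi''$ has the sign of
$$\frac{(h+1)Y'+zY''}{sw^{s-1}}=-(h+1)U+(s-1)\tau(R^{s-2}-\mu^2)+z\mu'.\tag{B2}$$

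The middle term is at most $(s-1)hU/s$, by (B1) and the identity
$$(R^s-1)(R^{s-2}-\mu^2)=U^2-R^{s-2}(\mu R-1)^2 .$$
For the last term, (A3) and $z\tau'=\tau(1+\mu\tau)$ give
$$z\mu'=\frac{1+\mu\tau}{1+\tau}\,(1-\mu)\bigl[(s-1)\mu\tau-h\bigr].$$
By (B1),
$$(s-1)\mu\tau-h\le\frac{s-1}{s}(s\mu\tau-h)=\frac{(s-1)h}{sU}R^{s-1}(\mu R-1).$$
Thus $z\mu'\le0$ if $s=1$ or $\mu R\le1$. Otherwise,
$$z\mu'\le\frac{(s-1)h}{sU}R^{s-2}(R-\mu R)(\mu R-1)\le\frac{(s-1)h}{sU}R^{s-2}(R-1)^2\le\frac{hU}{s}.$$
The last step uses $U\ge R^{s-1}-1\ge(s-1)R^{(s-2)/2}(R-1)$, which follows from the arithmetic–geometric mean inequality. In all cases, (B2) is at most $-U<0$.

### B.2. Convergence and stability

The boundary contains finitely many equilibria, so the total number is finite. Since $V$ is a strict Lyapunov function, each forward limit set is a connected set of equilibria. It is therefore a single point.

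It follows that a stable equilibrium must be a local maximum of $V$. Interior equilibria and $E_{CD}$ are excluded, because $V_{\sigma\sigma}>0$. The vertex $\mathbf S$ is unstable along the $C$–$S$ edge. At a local maximum inside the $D$–$S$ edge, $\beta$ changes sign from positive to negative. By Lemma 1(c), this happens only at the protective state. ∎

## Appendix C. Proof of Theorem 2

### C.1. The invasion orbit

Suppose that $E$ is invadable. The *rising arc* is the part of $\Gamma$ before the first zero of $A$, or all of $\Gamma$ if there is no such zero. Since $\sigma$ increases along it, the arc is a graph $z=Z(\sigma)$ over an interval $(\rho,\sigma_1)$.

By Theorem 1 the arc has an endpoint $X$. This is not $\mathbf S$, because $\frac{d}{dt}\ln(x/z)=k-L\omega\Psi>0$ near $\mathbf S$. Write $X=(\sigma_1,z_1)$. Either $X=\mathbf C$, or $\rho<\sigma_1<1$ and $A(X)=0$.

**Lemma 2.** *If $X\ne\mathbf C$, then $z_1<z_0$ and $\sigma_1\le\sigma_c$. Moreover, $A<0$ on the rectangle $[\rho,\sigma_1]\times[0,z_1]$ except at $X$. The orbit $\Gamma$ converges to $E_{CD}$ if $\sigma_1=\sigma_c$, and to $\mathbf D$ if $\sigma_1<\sigma_c$.*

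*Proof.* Put $\hat z=\min(z_E,z_0)$. We first prove that
$$z_1<\hat z\qquad\text{and}\qquad H(\sigma_1,\hat z)>\alpha.\tag{C1}$$

*Case $z_E\le z_0$.* Since $\beta'(z_E)<0\le b'(z_E)$, equation (1) gives $H_z(E)<0$. Then $Q_\sigma(E)<0$ by (A4). Lemma 1(b) now gives $Q(\sigma,z_E)<0$ for all $\sigma>\rho$.

The unstable eigenvector at $E$ has slope
$$\frac{dz}{d\sigma}=\frac{z_E(1-z_E)Q_\sigma(E)}{\lambda_\perp-\lambda_\parallel}<0.$$
So $\Gamma$ starts in $z<z_E$ and stays there. Also $H(\sigma_1,z_E)>H(E)>\alpha$, which excludes $z_1=z_E$. This proves (C1).

*Case $z_E>z_0$.* Let $\Sigma$ be the segment $y=1-z_E$, $z_0\le z<z_E$, and let $(\sigma_0,z_0)$ be its endpoint. By Lemma 1(d), $A>0$ and $B\ge0$ on $\Sigma$. Hence $\dot y=-y(xA+zB)<0$ there.

At $E$, Lemma 1(d) also shows that $\partial\dot y/\partial x$, taken at fixed $y$, is at most $-(1-z_E)A(E)<0$. The unstable eigenvector therefore points into $y<1-z_E$. The rising arc can leave the set $\{y\le1-z_E,\ z\ge z_0\}$ only through $z=z_0$, and from then on it has $\sigma\ge\sigma_0$. Points with $\sigma\ge\sigma_0$ and $z\ge z_0$ again satisfy $y\le1-z_E$. Consequently, $y(X)\le1-z_E$ if $z_1\ge z_0$, and $\sigma_1\ge\sigma_0$ if $z_1<z_0$.

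If $z_0\le z_1\le z_E$, compare $X$ with the point of $\Sigma\cup\{E\}$ that has the same $z$. Since $H_\sigma>0$, we get $A(X)>0$, a contradiction.

If $z_1>z_E$, then $A(\sigma,z_1)<0$ for $\sigma<\sigma_1$, and $b(z_1)<b(z_E)$. Equations (1) and (6) give $\beta(z_1)<0$. By Lemma 1(c), $\beta<0$ on $(z_E,z_1]$. Then (5) yields
$$V(X)<V(\rho,z_1)<V(E),$$
which is impossible because $V$ increases along $\Gamma$.

Hence $z_1<z_0$ and $H(\sigma_1,z_0)\ge H(\sigma_0,z_0)>\alpha$. This proves (C1).

*The rectangle.* By Lemma 1(a), once $H_z(\sigma_1,\cdot)$ is nonpositive, it is negative from there up to $z_0$. Since $H(\sigma_1,\hat z)>H(\sigma_1,z_1)$, we must have $H_z(\sigma_1,z)>0$ on $[0,z_1]$. Together with $H_\sigma>0$, this proves the claim about the rectangle.

If $z_1=0$, then $X=E_{CD}$, and $\Gamma$ converges to it. Suppose that $z_1>0$. Then $\sigma_1^n=H(\sigma_1,0)<\alpha$, so $\sigma_1<\sigma_c$. It remains to show that $\Gamma$ converges to $\mathbf D$.

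*The point $X$ is not an equilibrium.* At $X$ we have $H_z>0$ and $b'>0$, so
$$V_{\sigma\sigma}=L(1-z)H_\sigma,\qquad V_{\sigma z}=L(1-z)H_z,\qquad V_{zz}>L(1-\sigma)H_z .$$
The Hessian determinant therefore exceeds
$$L^2(1-z)H_z\bigl[(1-\sigma)H_\sigma-(1-z)H_z\bigr],$$
which is positive by (A2). An equilibrium at $X$ would be a strict local minimum of $V$, and $\Gamma$ could not approach it.

*Trapping.* The orbit thus reaches $X$ in finite time, with $\dot\sigma=0$, $\dot z\ne0$ and $\dot H=H_z\dot z\le0$. So $Q(X)<0$. By (A4), $Q_\sigma(X)>0$. Lemma 1(b) then shows that $Q(\cdot,z_1)$ increases on $[\rho,\sigma_1]$, so it is negative there. Hence the rectangle is forward invariant.

Any equilibrium in the rectangle has $\sigma=\rho$. Since $\beta(z_1)<0$ and $z_1<z_E$, Lemma 1(c) gives $\beta<0$ on $[0,z_1]$. The only such equilibrium is $\mathbf D$, and Theorem 1 completes the proof. ∎

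### C.2. Ordering by the operating cost

Let $k'<k$ be two costs at which the protective state is invadable. We show that if the outcome at $k'$ is not rescue, then the outcome at $k$ is collapse.

By Lemma 1(c), $z_E(k')>z_E(k)$. Each rising arc solves
$$\frac{dZ}{d\sigma}=\frac{Z(1-Z)\,Q}{L(\sigma-\rho)(1-\sigma)(H-\alpha)} .$$
Where $A>0$, the right side is strictly decreasing in the cost. The graphs therefore cannot have a first meeting point, and $Z_{k'}>Z_k$ on their common domain.

Let $(\sigma_1',z_1')$ and $(\sigma_1,z_1)$ be the endpoints for $k'$ and $k$. If $\sigma_1>\sigma_1'$, then $Z_k(\sigma_1')\le z_1'$. The rising arc for $k$ would then meet the rectangle for $k'$, where $A\le0$. This is impossible, since $A$ does not depend on the cost. Hence $\sigma_1\le\sigma_1'\le\sigma_c$.

Suppose that $\sigma_1=\sigma_c$, so that both arcs converge to $E_{CD}$. By (A2), the linearization there is
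$$\dot\sigma=\lambda\bigl[(\sigma-\sigma_c)+(1-\sigma_c)z\bigr],\qquad\dot z=-kz,$$
with $\lambda>0$ independent of the cost. Tangency to the stable eigenvector gives
$$Z_k(\sigma)\sim\frac{\lambda+k}{\lambda(1-\sigma_c)}\,(\sigma_c-\sigma)\qquad(\sigma\uparrow\sigma_c).$$
Thus $Z_k>Z_{k'}$ near $\sigma_c$, a contradiction. So $\sigma_1<\sigma_c$, and Lemma 2 gives collapse at $k$.

### C.3. Rescue for $k\le k_-$

If $z_E\le z_0$, Lemma 1(c) gives $b(z_E)>b(h/N)$. Then (6) and $\rho<\sigma_c$ give $k>k_-$. So $k\le k_-$ forces $z_E>z_0$.

At any point with $z=z_0$, $\sigma\le\sigma_c$ and $A>0$, we have
$$Q>L\omega b_*(1-\sigma_c^s)-k\ge0 .$$
The rising arc therefore cannot descend to $z_0$ while $\sigma\le\sigma_c$. By Lemma 2, its endpoint must be $\mathbf C$.

### C.4. Collapse for $k>k_+$

Put $\delta=1-\rho$. We have
$$Q\le L\delta-k+L\omega\Psi,\qquad \Psi\le s\delta\,b(z)\le n\delta(1-z).$$
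Since $k>2L\delta$, it follows that $Q<0$ whenever $1-z\le1/n$. The state $E$ lies outside this strip, and $\Gamma$ cannot enter it. So $\ell=-\ln(1-z)$ stays in $(0,\ln n)$ along $\Gamma$.

Suppose that the outcome is not collapse. By Lemma 2, the rising arc is defined on all of $(\rho,\sigma_c)$. For $\sigma\le\sigma_c$, convexity and (2) give $H\le z+(1-z)\alpha$. Hence, on this part of the arc,
$$0<\dot\sigma\le\tfrac14L\delta^2z .$$
For $\sigma\le\sigma_c$ we also have
$$\frac QL\le-\Delta+sb_*(\sigma_c-\sigma),\qquad \Delta:=\frac kL-\delta-\omega b_*(1-\sigma_c^s)>\delta\sqrt{\tfrac12sb_*\ln n}.$$
Since $Q(E)=0$, the number $\sigma_2=\sigma_c-\Delta/(sb_*)$ is at least $\rho$. On $(\sigma_2,\sigma_c)$ we have $Q<0$, and so
$$\frac{d\ell}{d\sigma}=\frac{zQ}{\dot\sigma}\le\frac4{\delta^2}\bigl[-\Delta+sb_*(\sigma_c-\sigma)\bigr].$$
Over this interval, $\ell$ falls by at least $2\Delta^2/(sb_*\delta^2)>\ln n$. This is a contradiction.

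### C.5. The critical cost

Let $k_c$ be the supremum of the set consisting of $k_-$ and all invadable costs whose outcome is not collapse. Section C.4 gives $k_-\le k_c\le k_+$. Invadable costs above $k_c$ give collapse by definition. Those below $k_c$ give rescue by Sections C.2 and C.3. The assertion for $k=k_c$ follows from Lemma 2. ∎

## Appendix D. Occurrence of the two outcomes

### D.1. Proof of Theorem 3

We use $\alpha$ as a parameter in place of $L$. Unstable manifolds of hyperbolic saddles vary continuously with parameters, and $\mathbf C$ and $\mathbf D$ are hyperbolic sinks. Both outcomes are therefore open conditions, and one example of each suffices.

*Choice of $\omega$.* The quantity $H_z(\rho,z_0)$ is affine in $\omega$ and positive at $\omega=0$. At $\omega=1$ it equals $\sum_{m\le h}b_m'(z_0)\rho^{n-m}<0$. It thus vanishes at some $\omega_0\in(0,1)$. At this value, Lemma 1(a) gives $H_{zz}(\rho,z_0)<0$ and $H(\rho,z_0)>\rho^n$.

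The function
$$\beta'/L=(1-\rho)H_z(\rho,\cdot)+\omega(1-\rho^s)b'$$
depends on neither $k$ nor $\alpha$. At $\omega_0$, the function $\beta$ has a nondegenerate local maximum at $z_0$. For slightly larger $\omega$ we have $\beta'(z_0)<0$, so the maximum moves to a point $z_f<z_0$. There $b'>0$, and hence $H_z(\rho,z_f)<0$. This derivative tends to zero as $\omega\downarrow\omega_0$.

We can therefore fix $\omega\in(\omega_0,1)$ such that $H(\rho,z_f)>\rho^n$ and
$$0<-A_z(\rho,z_f)<-\tfrac12z_f(1-z_f)\beta''(z_f).\tag{D1}$$
These conditions do not depend on $L$. Take $z_E$ slightly above $z_f$ and any $\alpha\in(\rho^n,H(\rho,z_E))$. The cost
$$k=A(\rho,z_E)+L\omega\Psi(\rho,z_E)>0\tag{D2}$$
then makes $(\rho,z_E)$ an invadable protective state, and (4) holds.

*Rescue.* Fix $z_E$ and let $\alpha\downarrow\rho^n$. In the limit, $E$ is still a hyperbolic saddle with $A(E)>0$. By continuity of its local unstable manifold, $\sigma_1$ stays bounded away from $\rho$. But $\sigma_c\to\rho$, so eventually $\sigma_1>\sigma_c$. Lemma 2 gives rescue.

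*Collapse.* For small $\varepsilon\ge0$, take $z_E=z_f+\varepsilon$ and $\alpha=H(\rho,z_E)-\varepsilon$, with $k$ given by (D2). Put $u=\sigma-\rho$ and $v=z_E-z$. For $u,v\ge0$, uniformly in $\varepsilon$,
$$\dot u=u\bigl[\lambda_\perp+p_1v+O(u+v^2)\bigr],$$
$$\dot v=\lambda_\parallel v+p_2v^2+p_3u+O(u^2+uv+v^3).$$
The coefficients are continuous in $\varepsilon$. At $\varepsilon=0$ both eigenvalues vanish, (D1) reads $0<p_1<p_2$, and (A4) gives $p_3=-Lz_f(1-z_f)^2H_z>0$.

On a ray $u=\eta v$ with $0<\eta\le1$,
$$\frac{\dot u-\eta\dot v}{\eta v}=\lambda_\perp-\lambda_\parallel-p_3\eta-(p_2-p_1)v+O(\eta v+v^2).$$
Choose $v_0\in(0,z_f)$, independent of $\eta$ and of small $\varepsilon$, such that this expression is at most $\lambda_\perp-\lambda_\parallel-p_3\eta/2$ for $0<v\le v_0$. Require also that $A_z<0$ on the edge for $0\le v\le v_0$.

At $\varepsilon=0$, Lemma 1(c) gives $\beta<0$ on $[0,z_f)$. The point $(u,v)=(0,v_0)$ therefore lies in the basin of $\mathbf D$. By continuous dependence, we can fix $\eta>0$ such that the segment $v=v_0$, $0\le u\le\eta v_0$ lies in that basin for all small $\varepsilon$.

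Now take $\varepsilon>0$ so small that $\lambda_\perp-\lambda_\parallel<p_3\eta/2$. The orbit $\Gamma$ leaves $E$ with slope
$$u/v=(\lambda_\perp-\lambda_\parallel)/p_3\in(0,\eta),$$
so it enters the triangle $0<u<\eta v$, $v<v_0$. There $A\ge\lambda_\perp>0$, so $u$ grows exponentially and $\Gamma$ must leave the triangle. It cannot cross the ray $u=\eta v$. It therefore exits through $v=v_0$ and converges to $\mathbf D$. ∎

### D.2. Proof of Corollary 4

Condition (4) holds for large $N$, since $\rho^n\to e^{-g}$. Stirling's formula gives
$$b_*\sim b(h/N)\sim[2\pi N\phi(1-\phi)]^{-1/2}.$$
The second term of $k_+$ is $O(LN^{-3/4}\sqrt{\ln N})=o(Lb_*)$. Theorem 2 now gives the formula for $k_c$.

Since $|A|\le L(1-\rho)$, we have, uniformly in $z$,
$$\frac{\beta(z)}{L\omega b_*}=\bigl(1-e^{-g(1-\phi)}\bigr)\frac{b(z)}{b_*}-\chi+o(1).$$
If $\chi>1-e^{-g(1-\phi)}$, then $\beta<0$ for large $N$, and there is no protective state.

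If $\chi<1-e^{-g(1-\phi)}$, then $\beta(z_0)>0>\beta(z_0+\varepsilon)$ for each fixed small $\varepsilon>0$ and all large $N$. By Lemma 1(c), the protective state exists, and $z_E\to\phi$. By (2),
$$H(E)\ge(1-\omega)\bigl[1-(1-\rho)(1-z_E)\bigr]^n\longrightarrow(1-\omega)e^{-g(1-\phi)}>\alpha .$$
So $E$ is invadable for large $N$. Since $k_c/(L\omega b_*)\to1-\alpha^{1-\phi}$, Theorem 2 gives the table. ∎
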